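# Sample Sizes for Nearly Maximal Breakdown of Affine Equivariant Location and Scatter Statistics under Random Sampling from Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a distribution $P$ on $\mathbf R^d$ gives mass $\Delta$ to a hyperplane, no affine equivariant scatter functional has breakdown point above $(1-\Delta)/2$ at $P$. We ask how many observations are needed to approach this bound when they are drawn independently from an unknown distribution within total variation distance $\epsilon$ of $P$. Suppose that no hyperplane has $P$-mass above $1-2\epsilon-\gamma$, where $0<\gamma\le\epsilon$. Nothing else is assumed about $P$. We construct an affine equivariant location and scatter statistic, tuned to $\epsilon,\gamma,\alpha$ but not to $P$, whose probability of breakdown is at most $\alpha$ once
$$n\ge C\Big\{\frac d\epsilon\log^2\frac1\epsilon+\frac{\epsilon}{\gamma^2}\log\frac1{\epsilon\alpha}\Big\}.$$
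For $\alpha\le1/8$ this is optimal over the class, apart from the logarithms of $1/\epsilon$. Thus the costs of dimension and of closeness to the bound add. For the replacement breakdown point, and for the modified median absolute deviation used in projection based statistics, they multiply: if $d$ is large and $\epsilon\le1/8$, both can fail at level $\epsilon$ for all $n$ between $d/\epsilon$ and $d\epsilon/(512\gamma^2)$.

*AMS Classification:* Primary 62F35; Secondary 62H12, 15A03.

*Key Words:* Breakdown point, location and scatter statistics, affine equivariance, ties, sample size, design matrices.

## 1 Introduction

A location and scatter statistic $(T,V)$ assigns a vector and a symmetric matrix to a dataset $X^n$ of $n$ points in $\mathbf R^d$. It is *affine equivariant* if a nonsingular map $x\mapsto Ax+v$ of the data turns it into $(AT+v,AVA')$. Put
$$b(X^n)=\|T(X^n)\|+\operatorname{trace}V(X^n)+\operatorname{trace}V(X^n)^{-1},$$
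with $b=\infty$ if the statistic is undefined or $V$ is not positive definite. The *replacement breakdown point* $\epsilon^*(T,V;X^n)$ of Donoho and Huber (1983) is the least fraction of the points whose replacement can make $b$ unbounded. Let $c(X^n)$ be the largest number of data points on one hyperplane. By Davies (1987) and, for arbitrary data, Tyler (1994), affine equivariance forces
$$\epsilon^*(T,V;X^n)\le\lfloor(n-c(X^n)+1)/2\rfloor/n.\tag{1}$$

To reach (1), Tyler (1994) based the Stahel-Donoho (S-D) and Maronna-Yohai (M-Y) statistics on a modified median absolute deviation $\mathrm{MAD}_k$ of the projected data; see also Gather and Hilker (1997). This is the average of the absolute deviations from the median with ranks $k+\lfloor(n+1)/2\rfloor$ and $k+\lfloor(n+2)/2\rfloor$. Zuo (2000) treated datasets that need not be in general position, and found that (1) is attained when $2k$ is $c(X^n)$ or $c(X^n)-1$.

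Such datasets come from distributions that charge hyperplanes, as counts, indicators and rounded measurements do. Write $\Delta(P)$ for the largest $P$-mass of a hyperplane. The population version of (1) is the bound $(1-\Delta(P))/2$ of Davies (1993) and Davies and Gather (2005). The two bounds agree as $n\to\infty$ with $d$ fixed. However, $c(X^n)$ is a maximum over many hyperplanes, and $c(X^n)/n$ can exceed $\Delta(P)$ by an amount of order $\sqrt{d/n}$. Must this loss be paid when the data are a random sample from a contaminated distribution?

We pose the question in the manner of Hampel's (1971) original definition. Let $\mathcal N_\epsilon(P)$ be the set of distributions $Q$ with $\sup_A|Q(A)-P(A)|\le\epsilon$. The *breakdown probability* of a Borel measurable statistic on $n$ observations is
$$\beta_n(T,V;P,\epsilon)=\lim_{K\to\infty}\ \sup_{Q\in\mathcal N_\epsilon(P)}Q^n\{b(Z^n)>K\}.$$
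Throughout,
$$0<\gamma\le\epsilon,\qquad2\epsilon+\gamma\le1,\qquad0<\alpha\le1/2,$$
and $\mathcal P(\epsilon,\gamma)$ is the class of all $P$ with $\Delta(P)\le1-2\epsilon-\gamma$. So $\epsilon$ lies at least $\gamma/2$ below the population bound. Let $n^*$ be the least $n$ for which some affine equivariant statistic has $\beta_n\le\alpha$ on all of $\mathcal P(\epsilon,\gamma)$. The letters $c,C$ denote positive absolute constants.

Our results are as follows.

(i) For every $d\ge1$ and $\alpha\le1/8$ (Theorems 2.1 and 2.2),
$$c\Big\{\frac d\epsilon+\frac\epsilon{\gamma^2}\log\frac1\alpha\Big\}\le n^*\le C\Big\{\frac d\epsilon\log^2\frac1\epsilon+\frac\epsilon{\gamma^2}\log\frac1{\epsilon\alpha}\Big\}.\tag{2}$$
The two terms on the left express obvious requirements: the sample must span $\mathbf R^d$, and it must determine the mass of one fixed hyperplane to within $\gamma$. Up to logarithms of $1/\epsilon$, nothing more is needed.

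(ii) For large $d$ and $\epsilon\le1/8$, the replacement breakdown point of every affine equivariant statistic can stay at or below $\epsilon$ for all $n$ from $d/\epsilon$ to $d\epsilon/(512\gamma^2)$. In this range every $\mathrm{MAD}_k$ can fail even under random sampling (Theorem 2.3). For $\epsilon=1/8$, fixed $\alpha$ and $\gamma=d^{-1/2}$, the contrast with (i) is between order $d$ and order $d^2$.

(iii) Under finite variance and a small ball condition, a statistic of M-Y type has an error bound free of $n$ and $d$. Its sample size is still additive, but has a higher power of $1/\epsilon$ (Theorem 2.4).

Scatter estimation with $n$ of order $d$ is well understood for elliptical distributions when $\epsilon$ is below a small constant (Chen, Gao and Ren (2018)). Peng and Neykov (2026) study a normal mean near the breakdown point. Canonne et al. (2023) separated contamination that may depend on the sample from contamination that may not, in the problem of testing a normal mean. Blanc and Valiant (2024) showed that such separations are at most polynomial in the sample size and the logarithm of the domain size. We know of no earlier bound for general $P$ in which $d$ and $\gamma^{-2}$ are not multiplied.

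Several ingredients are borrowed. Elemental subsets and the minimum volume criterion are described in Rousseeuw and Leroy (1987). Forming a short list of fits and choosing among them with further data is an idea used by Charikar, Steinhardt and Valiant (2017). The key step, Lemma 2.1(a), combines the matrix scaling argument of Barak et al. (2011) and Dvir, Saraf and Wigderson (2014) with the symmetric power argument of Alon (2009). Lemma 2.1(b) is the bound of Johnson (1962). Both parts are proved below.

## 2 Main results

Put $D=d+1$ and $p=\epsilon+\gamma/2$, so that $\gamma\le p\le1/2$. For $z\in\mathbf R^d$ let $\tilde z=(z',1)'\in\mathbf R^D$. A positive definite $D\times D$ matrix $W$ determines $(T,V)$ through
$$W/W_{DD}=\begin{pmatrix}V+TT'&T\\T'&1\end{pmatrix}.\tag{3}$$
Let $\operatorname{cond}W$ be the ratio of the extreme eigenvalues of $W$. If $\operatorname{cond}W\le K$, the eigenvalues of (3) lie in $[1/K,K]$. Hence $\|T\|^2\le K$, and the eigenvalues of $V$ lie in $[1/K,K]$.

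We use Chernoff's bounds $\Pr\{Y\ge(1+\theta)EY\}\le e^{-\theta^2EY/3}$ and $\Pr\{Y\le(1-\theta)EY\}\le e^{-\theta^2EY/2}$, for binomial $Y$ and $0\le\theta\le1$. In particular, consider $N$ independent trials. An event of probability at most $p-\gamma/4$ occurs more than $pN$ times, or an event of probability at least $p+\gamma/4$ occurs at most $pN$ times, each with probability at most
$$\exp\{-\gamma^2N/(48p)\}.\tag{4}$$

We first show that a real subspace cannot hold many vectors with almost disjoint supports.

**Lemma 2.1** *Let $v_1,\dots,v_M\in\mathbf R^N$ lie in a subspace of dimension at most $D$. Suppose that each support has at least $h>0$ elements, and that any two supports share at most $\tau h$ elements, where $\tau>0$.*

*(a) If $\tau\le1/8$, then $M<\tau^{-2\ell}$, where $\ell=\lceil32\tau^2D\rceil$.*

*(b) If $\tau<h/N$, then $M\le(h/N-\tau)^{-1}$.*

PROOF: (a) We first prove that the rank $r$ of any family with these support properties satisfies
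$$r\ge\frac M{1+2\tau+4\tau^2M}.\tag{5}$$
Let $q_i$ count the vectors that are nonzero in coordinate $i$, and put $q=1+2\tau M$. The sum of $q_i-1$ over the support of $v_x$ is at most $M\tau h$. So at most $h/2$ coordinates of this support have $q_i>q$. Choose in it a set $C_x$ of $h_0=\lceil h/2\rceil$ coordinates with $q_i\le q$. Let $c_i=\#\{x:i\in C_x\}$. Then $c_i\le q$ and $\sum_ic_i=Mh_0$. Discard the coordinates with $c_i=0$.

For $\lambda\in\mathbf R^M$ define
$$s_i=\sum_ye^{\lambda_y}v_y(i)^2,\qquad\Phi(\lambda)=\sum_ic_i\log s_i-h_0\sum_y\lambda_y.$$
The smooth function $\Phi$ is bounded below by $\sum_x\sum_{i\in C_x}\log v_x(i)^2$. Its gradient therefore tends to zero along some sequence of values of $\lambda$. Put
$$u_y(i)=v_y(i)(e^{\lambda_y}/s_i)^{1/2},\qquad G_{xy}=\sum_ic_iu_x(i)u_y(i).$$
The matrix $G$ has rank at most $r$. Since $\sum_yu_y(i)^2=1$, its trace is $Mh_0$. Also $G_{yy}-h_0=\partial\Phi/\partial\lambda_y$, which tends to zero along the sequence.

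For $x\ne y$, the weights $c_i$ on the common support add up to at most $q\tau h$. The Cauchy-Schwarz inequality gives
$$\sum_{x\ne y}G_{xy}^2\le q\tau h\sum_ic_i\sum_{x,y}u_x(i)^2u_y(i)^2=q\tau hMh_0\le2q\tau Mh_0^2.$$
Insert this in $r\ge(\operatorname{trace}G)^2/\sum_{x,y}G_{xy}^2$ and pass to the limit. The result is (5).

Now apply (5) to the tensor powers $v_x^{\otimes\ell}$. Their supports have at least $h^\ell$ elements and pairwise share at most $\tau^\ell h^\ell$. They lie in a symmetric power of dimension at most $\binom{D+\ell-1}{\ell}\le\{e(1+D/\ell)\}^\ell$. If $M\ge\tau^{-2\ell}$, then (5) shows that their rank is at least $\tau^{-2\ell}/6$. Taking $\ell$th roots,
$$1\le6e\tau^2(1+D/\ell)\le6e(1/64+1/32)<1,$$
which is a contradiction.

(b) Shrink each support to $h_1=\lceil h\rceil$ elements, and let $q_i$ count the resulting sets that contain $i$. Then $(Mh_1)^2/N\le\sum_iq_i^2\le Mh_1+M^2\tau h_1$, and (b) follows. □

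We now define the statistic. It repeatedly shortens a list of elemental subsets, each time with fresh observations.

Let $\tau_j=2^{-j-2}$, and let $J\ge1$ be the first index with $\tau_J\le\max\{p/2,\gamma/p\}$. Put $\alpha'=\alpha/(J+2)$. The list sizes and block sizes are
$$N_0=\Big\lceil\frac{2D+8\log(1/\alpha')}p\Big\rceil,\qquad M_0=\binom{N_0}D,$$
$$M_j=\begin{cases}\tau_j^{-2\lceil32\tau_j^2D\rceil},&\tau_j>p/2,\\ \lceil3/p\rceil,&\tau_j\le p/2,\end{cases}\qquad N_j=\Big\lceil\frac{27\log(2M_{j-1}/\alpha')}{p\tau_j^2}\Big\rceil\qquad(1\le j\le J),$$
$$N_{J+1}=\Big\lceil\frac{48p\log(2M_J/\alpha')}{\gamma^2}\Big\rceil.$$
Take consecutive blocks of $N_0,\dots,N_{J+1}$ observations and ignore any others.

*Start.* The list $\mathcal L_0$ consists of the index sets $I$ of $D$ affinely independent points in block $0$. If there are none, the statistic is undefined. Put $W_I=\sum_{i\in I}\tilde z_i\tilde z_i'$.

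In round $j$, a *fit* is a pair $(I,s)$, where $I\in\mathcal L_{j-1}$ and $s$ is one of the values $\tilde z_i'W_I^{-1}\tilde z_i$ in block $j$. Its *size* is $\det(sW_I)$. Its *excluded set* $B$ consists of the indices $i$ in block $j$ with $\tilde z_i'W_I^{-1}\tilde z_i>s$.

*Rounds $j=1,\dots,J$.* Put $\theta=\tau_j/3$ and $N=N_j$. A fit is *admissible* if $|B|\le(1+\theta)pN$. Two fits *conflict* if their excluded sets share more than $2\theta pN$ indices. Scan the admissible fits in order of increasing size. Keep each one that conflicts with no fit already kept, and stop if $M_j$ have been kept. The sets $I$ of the kept fits form $\mathcal L_j$.

*Round $J+1$.* Among the fits with $|B|\le pN_{J+1}$, take one of least size. Report the mean and covariance matrix of its elemental subset, that is, the pair $(T,V)$ obtained from $W_I$ by (3).

Ties are broken by the order of the indices. An affine map leaves the numbers $\tilde z_i'W_I^{-1}\tilde z_i$ unchanged and multiplies all sizes by the same factor. The statistic is therefore affine equivariant.

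**Theorem 2.1** *The statistic above uses at most*
$$C\Big\{\frac d\epsilon\log^2\frac1\epsilon+\frac\epsilon{\gamma^2}\log\frac1{\epsilon\alpha}\Big\}$$
*observations. For every $P\in\mathcal P(\epsilon,\gamma)$ there is a finite $K=K(P,d,\epsilon,\gamma,\alpha)$ such that $Q^n\{b(Z^n)>K\}\le\alpha$ for all $Q\in\mathcal N_\epsilon(P)$ and all $n\ge N_0+\dots+N_{J+1}$.*

PROOF: *Step 1: two properties of $Q$.* Choose $R$ with $P\{\|z\|>R\}\le\gamma/8$. Choose $t>0$ such that $P\{|f'\tilde z|\le t\}\le\Delta(P)+\gamma/8$ for all unit $f\in\mathbf R^D$.

Such a $t$ exists. Otherwise there are violating pairs $(f_m,t_m)$ with $t_m\to0$ and $f_m\to f$. Fatou's lemma then gives $P\{f'\tilde z=0\}\ge\Delta(P)+\gamma/8$, although this set is a hyperplane or empty.

For every $Q\in\mathcal N_\epsilon(P)$ and every unit $f$, it follows that
$$Q\{\|z\|>R\}\le p-\gamma/4,\qquad Q\{\|z\|\le R,\ |f'\tilde z|>t\}\ge p+\gamma/4.\tag{6}$$
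We shall find constants $K_j$, not depending on $Q$, such that $\mathcal L_j$ contains some $I$ with $\operatorname{cond}W_I\le K_j$ outside an event of probability $(j+1)\alpha'$.

*Step 2: the start.* Go through block $0$. Select a point $z$ if $\|z\|\le R$ and $\tilde z$ is farther than $t$ from the linear span of the vectors selected before it. Until $D$ points have been selected, each trial succeeds with conditional probability at least $p$, by (6). So $D$ points are selected except with probability $e^{-N_0p/8}\le\alpha'$.

For these points $\det W_I\ge t^{2D}$ and $\operatorname{trace}W_I\le D(1+R^2)$. We may take $K_0=\{D(1+R^2)/t^2\}^D$.

*Step 3: one round.* Fix $1\le j\le J$, condition on the earlier blocks, and write $N=N_j$, $M=M_j$, $\theta=\tau_j/3$. For $I\in\mathcal L_{j-1}$, let $f_I$ be a unit eigenvector for the least eigenvalue of $W_I$. Define the following subsets of block $j$:
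$$E=\{i:\|z_i\|>R\},\qquad A_I=\{i\notin E:|f_I'\tilde z_i|>t\}.$$
The vectors $f_I$ do not depend on block $j$. By (6) and Chernoff's bounds, outside an event of probability $2M_{j-1}e^{-\theta^2pN/3}\le\alpha'$ we have
$$|E|\le(1+\theta)pN,\qquad|A_I|\ge(1-\theta)pN\quad\text{for all }I\in\mathcal L_{j-1}.\tag{7}$$
Assume (7). Call a fit *thin* if the least eigenvalue of $sW_I$ is at most $\delta^2$, where $\delta\in(0,t]$ is chosen below. For a thin fit, the Cauchy-Schwarz inequality gives $|f_I'\tilde z_i|\le\delta$ for all $i\notin B$. Hence $A_I\subseteq B$. If the fit is also admissible, then
$$|B\cap E|\le|B|-|A_I|\le2\theta pN.\tag{8}$$

We claim that $\delta$ can be chosen, depending only on $N,M,D,p,\theta,R,t$, so that any $M$ thin fits include two in conflict.

Put $y_i=\tilde z_i$ for $i\notin E$, and $y_i=0$ for $i\in E$. A family of $M$ thin fits without conflicts supplies unit vectors $f_x$ and sets $A_x,B_x$, $1\le x\le M$, with
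$$|f_x'y_i|\le\delta\ \ (i\notin B_x),\qquad|f_x'y_i|\ge t\ \ (i\in A_x),$$
$$|A_x|\ge(1-\theta)pN,\qquad|B_x\cap B_{x'}|\le2\theta pN\ \ (x\ne x').$$
Suppose that such systems, with $\|y_i\|^2\le1+R^2$, exist for arbitrarily small $\delta$. Along a subsequence the sets are constant and the vectors converge. So such a system exists with $\delta=0$.

The vectors $v_x=(f_x'y_i)_{i\le N}$ then lie in a subspace of dimension at most $D$. They satisfy the hypotheses of Lemma 2.1 with $h=(1-\theta)pN$ and $\tau=\tau_j$, because $2\theta\le\tau_j(1-\theta)$. If $\tau_j>p/2$, part (a) contradicts the definition of $M$. If $\tau_j\le p/2$, then $\theta\le1/24$ and part (b) give $M\le24/(11p)<3/p$, again a contradiction. This proves the claim.

Now let $I_*\in\mathcal L_{j-1}$ have $\operatorname{cond}W_{I_*}\le K_{j-1}$. Put $s_*=\max_{i\notin E}\tilde z_i'W_{I_*}^{-1}\tilde z_i$. The fit $(I_*,s_*)$ excludes only indices in $E$, so it is admissible. By (8), it conflicts with no thin admissible fit. Its size is at most $\{(1+R^2)K_{j-1}\}^D$.

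There are three possibilities.

- This fit is kept.
- It conflicts with a fit kept earlier. That fit is not thin.
- The scan stops before reaching it. By the claim, one of the $M$ kept fits is not thin.

In the last two cases, some kept fit is not thin and has size at most that of $(I_*,s_*)$. Every positive definite $W$ satisfies $\operatorname{cond}W\le\det W/\lambda_{\min}(W)^D$. In all three cases we may therefore take
$$K_j=\max\big[K_{j-1},\ \{(1+R^2)K_{j-1}/\delta^2\}^D\big].$$

*Step 4: the last round.* Define $E$ and $A_I$ in block $J+1$ as before. By (4) and (6), outside an event of probability $\alpha'$ we have $|E|\le pN_{J+1}<|A_I|$ for all $I\in\mathcal L_J$.

Take $\delta=t$. No thin fit is eligible in this round, whereas the fit $(I_*,s_*)$ is. The selected set thus has $\operatorname{cond}W_I\le\{(1+R^2)K_J/t^2\}^D$. By (3) this bounds $b$. The total exceptional probability is at most $(J+2)\alpha'=\alpha$.

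*Step 5: the sample size.* Put $L=\log(1/\epsilon)$ and $\Lambda=\log(1/(\epsilon\alpha))$. The choice of $J$ gives $\tau_J\ge p/4$ and $\tau_J\ge\gamma/(8p)$. Hence $J\le CL$ and $\log(1/\alpha')\le C\Lambda$. Moreover,
$$\log M_0\le D\log(eN_0/D)\le C(DL+\Lambda),\qquad\log M_j\le C(\tau_j^2D+1)L\quad(1\le j\le J).$$
Since $\tau_1=1/8$ and $\tau_{j-1}=2\tau_j$,
$$\sum_{j=1}^JN_j\le C\sum_{j=1}^J\Big(\frac{DL}p+\frac\Lambda{p\tau_j^2}\Big)\le C\Big(\frac{DL^2}p+\frac{p\Lambda}{\gamma^2}\Big).$$
Either $M_J=\lceil3/p\rceil$ or $\tau_J\le\gamma/p$. In both cases $\log M_J\le C(\gamma^2D/p^2+1)L$. So $N_{J+1}$ obeys the same bound as the sum, and so does $N_0$. Finally, $\epsilon\le p\le3\epsilon/2$. □

**Remark 2.1** (i) A round with tolerance $\tau$ costs about $\log M/(\epsilon\tau^2)$ observations. The factor $\tau^2$ in Lemma 2.1(a) cancels the $\tau^{-2}$ in the term that involves $d$. This is why the tolerance can be halved repeatedly at an almost constant cost in $d$.

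(ii) The statistic can be made permutation invariant. Run it with $\alpha/2$ on all $n!$ orderings of the sample, and record the matrices (3). Use the metric $\rho(W,W_1)=\max_i|\log\lambda_i(W^{-1}W_1)|$. For each recorded matrix, find the least radius of a ball about it that holds more than $n!/2$ of the outputs. Average the matrices whose radius is smallest.

By Markov's inequality, with probability at least $1-\alpha$ more than half of the outputs lie within some distance $r$ of the identity, where $r$ does not depend on $Q$. Each selected matrix then lies within $3r$ of the identity, and so does their average.

(iii) Gross error neighborhoods are covered as well. Every mixture $(1-\epsilon)P+\epsilon F$ lies in $\mathcal N_\epsilon(P_1)$, where $P_1=(1-\epsilon)P+\epsilon N(0,I_d)$ has $\Delta(P_1)=(1-\epsilon)\Delta(P)$. For these mixtures the theorem therefore applies whenever $\epsilon\le(1-\Delta(P)-\gamma)/(2-\Delta(P))$. □

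The next result supplies the lower bound in (2).

**Theorem 2.2** *Let $(T,V)$ be affine equivariant, and put $w=2\epsilon+\gamma$.*

*(a) If $P$ gives mass $1-w$ to some hyperplane, then $\beta_n(T,V;P,\epsilon)\ge\frac14e^{-n\gamma^2/\epsilon}$.*

*(b) If $P=(1-w)\delta_0+wN(0,I_d)$, then also $\beta_n(T,V;P,\epsilon)\ge1-3n\epsilon/d$.*

*Consequently (2) holds for $\alpha\le1/8$.*

PROOF: (a) We perturb the weights in the construction of Davies and Gather (2005). Let $H$ be the hyperplane. Let $A_s$ be the affine map that fixes $H$ pointwise and stretches the normal direction by $s$. Let $F_s$ be the image under $A_s$ of $P$ conditioned on the complement of $H$. Put
$$Q_s=P|_H+(\epsilon+\gamma)F_1+\epsilon F_s,\qquad\bar Q_s=P|_H+\epsilon F_1+(\epsilon+\gamma)F_s.$$
Both $Q_s$ and the image of $\bar Q_s$ under $A_s^{-1}$ belong to $\mathcal N_\epsilon(P)$.

The Kullback-Leibler divergence between $Q_s$ and $\bar Q_s$ is at most that between their mixing weights, which is $\gamma\log(1+\gamma/\epsilon)\le\gamma^2/\epsilon$. By the Bretagnolle-Huber inequality (Tsybakov (2009), Lemma 2.6), every event $\Omega$ satisfies
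$$Q_s^n(\Omega)+\bar Q_s^n(\Omega^c)\ge\tfrac12e^{-n\gamma^2/\epsilon}.$$
Take $\Omega=\{b=\infty\text{ or }\det V>s\}$. On $\Omega^c$, equivariance gives $\det V(A_s^{-1}Z^n)\le1/s$. So for any $K$ and all large $s$, both terms on the left are at most $\sup_{Q\in\mathcal N_\epsilon(P)}Q^n\{b>K\}$. This proves (a).

(b) Take $Q=P$. By Markov's inequality, fewer than $d$ observations are nonzero with probability at least $1-nw/d\ge1-3n\epsilon/d$. The sample then lies in a hyperplane, so it is fixed by an affine map of determinant $2$. Thus $V$ is singular or undefined.

The distribution in (b) belongs to $\mathcal P(\epsilon,\gamma)$ and satisfies the hypothesis of (a). Hence $\beta_n\le\alpha\le1/8$ requires both $n\ge d/(6\epsilon)$ and $n\ge\epsilon\log(1/\alpha)/(3\gamma^2)$. Together with Theorem 2.1, this gives (2). □

**Remark 2.2** Fix $\Delta<1$ and $\alpha\le1/8$, and let $n$ exceed a suitable constant multiple of $d$. By Theorem 2.1, one statistic then withstands the level $(1-\Delta)/2-O(n^{-1/2})$, with probability $1-\alpha$, at every $P$ with $\Delta(P)\le\Delta$. The constants depend only on $\Delta$ and $\alpha$. By Theorem 2.2(a), a loss of order $n^{-1/2}$ is unavoidable already for $d=1$. □

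In contrast, a loss of order $\sqrt{d/n}$ can occur for the replacement breakdown point and for $\mathrm{MAD}_k$.

**Theorem 2.3** *Let $d\ge2$, $\epsilon\le1/8$ and $d/\epsilon\le n\le d\epsilon/(512\gamma^2)$. There is a $P\in\mathcal P(\epsilon,\gamma)$, not depending on $n$, with the following properties.*

*(a) With $P^n$-probability at least $1-C/d$, every affine equivariant statistic has $\epsilon^*(T,V;X^n)\le\epsilon$.*

*(b) For each $0\le k<\lfloor(n+1)/2\rfloor$ and each $K>0$, there is a $Q\in\mathcal N_\epsilon(P)$ such that, with $Q^n$-probability at least $1-C/d$, some unit vector $a$ has $\mathrm{MAD}_k(a'Z^n)=0$ or $\mathrm{MAD}_k(a'Z^n)>K$.*

PROOF: Put $q=d-1$ and $u=\epsilon+\gamma\le1/4$. By enlarging $C$ we may assume $q\ge8$. Choose points $0,x_1,\dots,x_{2q}$ in general position, and define
$$P_F=(1-2u-\epsilon)\delta_0+\frac uq\sum_{i=1}^{2q}\delta_{x_i}+\epsilon F.$$
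Let $P$ be $P_F$ with $F=N(0,I_d)$. Every $P_F$ lies in $\mathcal N_\epsilon(P)$.

A hyperplane through $0$ holds at most $q$ of the $x_i$, so its $P$-mass is at most $1-2\epsilon-\gamma$. Any other hyperplane has mass at most $2u\le1/2$. Thus $P\in\mathcal P(\epsilon,\gamma)$.

In a sample from $P_F$, let $n_i$ be the number of draws from the component $\delta_{x_i}$, and let $Y_0$ be the number from $F$. Put
$$Y=\sum_{i=1}^q\min(n_{2i-1},n_{2i}),\qquad\lambda=nu/q\ge1,\qquad\Gamma=q\sqrt\lambda.$$
Then $8\le\Gamma\le n/4$, and the upper bound on $n$ gives $n\gamma\le\Gamma/16$.

The difference $S=n_1-n_2$ has $ES^2=2\lambda$ and $ES^4\le2\lambda+12\lambda^2$. By Hölder's inequality,
$$E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}\ge\tfrac34\sqrt\lambda.$$
Therefore $EY\le nu-3\Gamma/8$.

Resampling one observation changes $Y$ by at most $1$, and does so with probability at most $4u$. The Efron-Stein inequality gives $\operatorname{Var}Y\le2nu=2\Gamma^2/q$. Also $\operatorname{Var}Y_0\le\Gamma^2/q$. By Chebyshev's inequality, with probability at least $1-C/d$,
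$$Y\le nu-\Gamma/4\le n\epsilon-3\Gamma/16,\qquad|Y_0-n\epsilon|\le\Gamma/16.\tag{9}$$
Assume (9). Let $H$ be the hyperplane through $0$ and a more frequent member of each pair $x_{2i-1},x_{2i}$.

(a) At most $Y+Y_0\le2n\epsilon-\Gamma/8\le2n\epsilon-1$ observations lie off $H$. Now apply (1).

(b) Let $h=k+\lfloor(n+2)/2\rfloor$. If $h\le n-n\epsilon+\Gamma/8$, take $F=\delta_0$. Then $H$ holds at least $n-Y\ge h>n/2$ observations, so $\mathrm{MAD}_k$ vanishes in the normal direction.

Otherwise take $F=\delta_{sa}$, with $a$ a unit vector. By (9), $Y_0<n/2$ and $h>n-Y_0$. As $s\to\infty$, the median of $a'Z^n$ stays bounded, while the absolute deviation of rank $h$ tends to infinity. □

The constant $K$ of Theorem 2.1 comes from a compactness argument and depends on $d$. Our last result shows that an additive sample size is compatible with a dimension free error. It uses the M-Y criterion (Maronna, Stahel and Yohai (1992), Tyler (1994)), together with pairwise selection as in Devroye and Lugosi (2001).

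**Theorem 2.4** *Suppose that*
$$n\ge C\Big\{\frac{d+\log(1/\alpha)}{\epsilon^4}+\frac\epsilon{\gamma^2}\log\frac1{\epsilon\alpha}\Big\}.$$
*There is an affine equivariant statistic, depending only on $d,\epsilon,\gamma,\alpha$, with the following property. Let $X\sim P$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$. Suppose that, for some $0<t\le1$ and all $f\ne0$,*
$$P\big\{|f'\tilde X|\le t\,(E(f'\tilde X)^2)^{1/2}\big\}\le1-2\epsilon-\gamma.$$
*Then for every $Q\in\mathcal N_\epsilon(P)$, with $Q^n$-probability at least $1-\alpha$,*
$$(T-\mu)'\Sigma^{-1}(T-\mu)\le K,\qquad K^{-1}\Sigma\preceq V\preceq K\Sigma,\qquad K=(\alpha\epsilon\gamma t)^{-C}.$$

PROOF: *The statistic.* Put $\zeta=\epsilon^2/8$. Use two blocks, of sizes
$$N=\lceil C(d+\log(1/\alpha))/\zeta^2\rceil,\qquad N'=\lceil48p\gamma^{-2}\log(32/(\epsilon^4\alpha))\rceil.$$
Let $h=\lceil(1-\epsilon-\zeta)N\rceil$ and $h'=\lceil(1-2\epsilon+2\zeta)N\rceil\le h$. For index sets in the first block define
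$$\|f\|_S=\frac1N\sum_{i\in S}|f'\tilde z_i|,\qquad\kappa_S=\max_{U\subseteq S,\,|U|=h'}\ \sup_{f\ne0}\frac{\|f\|_S}{\|f\|_U},$$
with $\kappa_S=\infty$ unless every such $\|\cdot\|_U$ is a norm.

Scan the sets $S$ of size $h$ with finite $\kappa_S$, in increasing order of $\kappa_S$. Keep each one that shares fewer than $h'$ indices with every set already kept. Since $(1-\epsilon-\zeta)^2-(1-2\epsilon+2\zeta)\ge\epsilon^2/2$, Lemma 2.1(b) applied to the indicator vectors shows that at most $2/\epsilon^2$ sets are kept.

For each ordered pair $S,S'$ of kept sets, choose an $f\ne0$ maximizing $\|f\|_S/\|f\|_{S'}$. These vectors form a set $\mathcal F$ with at most $4/\epsilon^4$ elements. Let $\sigma(f)$ be the least number exceeded by at most $pN'$ of the values $|f'\tilde z_i|$ in the second block. Choose a kept set $\hat S$, and then a positive definite $W$, to minimize
$$\max_{f\in\mathcal F}\Big|\log\frac{\sigma(f)}{\|f\|_{\hat S}}\Big|\qquad\text{and}\qquad\sup_{f\ne0}\Big|\log\frac{f'Wf}{\|f\|_{\hat S}^2}\Big|,$$
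respectively. Obtain $(T,V)$ from (3).

Make all choices measurably, in the affine coordinates determined by the first $D$ affinely independent points of the first block. This ensures equivariance. The analysis below holds for any such choices, so we may take $\mu=0$ and $\Sigma=I_d$. Then $E(f'\tilde X)^2=\|f\|^2$.

*The first block.* Couple it with a sample $X_1,\dots,X_N$ from $P$, so that the pairs $(Z_i,X_i)$ are independent and $\Pr\{Z_i\ne X_i\}\le\epsilon$. Each of the following holds with probability at least $1-\alpha/4$. The standard inequalities used are in Boucheron, Lugosi and Massart (2013).

1. There is a set $G$ of $h$ indices with $Z_i=X_i$. This follows from Hoeffding's inequality.
2. For every $f\ne0$, at most $(1-2\epsilon+\zeta)N$ indices have $|f'\tilde X_i|\le t\|f\|$. This follows from the uniform deviation bound $C\{(d+\log(1/\alpha))/N\}^{1/2}$ for slabs, whose VC dimension is at most $Cd$.
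3. For every $f$, $N^{-1}\sum_i|f'\tilde X_i|\le12\|f\|/\alpha$. Indeed, symmetrization and contraction bound the expected supremum over unit $f$ by $1+2\sqrt{D/N}\le3$, and Markov's inequality applies.

Assume all three. Every $U\subseteq G$ with $|U|\ge h'$ then satisfies
$$\zeta t\|f\|\le\|f\|_U\le12\|f\|/\alpha.$$
In particular $\kappa_G\le12/(\alpha\zeta t)$. Some kept set $S_0$, possibly $G$ itself, has $\kappa_{S_0}\le\kappa_G$ and shares a set $U$ of $h'$ indices with $G$. Hence $\|f\|_U\le\|f\|_{S_0}\le\kappa_G\|f\|_U$.

Call two functions of $f$ *comparable* if each is at most $(\alpha\epsilon\gamma t)^{-C}$ times the other. We have shown that $\|f\|_{S_0}$ and $\|f\|$ are comparable.

*The second block.* Chebyshev's inequality and the small ball condition give, for each $f\ne0$,
$$Q\{|f'\tilde z|>2\|f\|/\sqrt\gamma\}\le p-\gamma/4,\qquad Q\{|f'\tilde z|>t\|f\|\}\ge p+\gamma/2.$$
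The set $\mathcal F$ is independent of the second block. By (4), with probability at least $1-\alpha/4$, we have $t\|f\|\le\sigma(f)\le2\|f\|/\sqrt\gamma$ for all $f\in\mathcal F$.

Thus $\|\cdot\|_{S_0}$ is comparable with $\sigma$ on $\mathcal F$. By minimality, so is $\|\cdot\|_{\hat S}$. Now $\mathcal F$ contains the vectors at which the ratio of these two norms is largest and smallest. The two norms are therefore comparable everywhere, and $\|f\|_{\hat S}$ is comparable with $\|f\|$.

Finally, the identity matrix competes in the choice of $W$. So $f'Wf$ is comparable with $\|f\|^2$, and (3) completes the proof. □

**Remark 2.3** Both statistics must be tuned to the target level $\epsilon$, much as $\mathrm{MAD}_k$ must be tuned through $k$. We make no claim about their efficiency, consistency or replacement breakdown points, and as defined they search over exponentially many subsets. We do not know whether the logarithms of $1/\epsilon$ in (2) can be removed, or whether a dimension free error is possible at the sample size of Theorem 2.1. □
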